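\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathbb I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\sm}{\mathsf m}
\newcommand{\sC}{\mathsf C}
\newcommand{\sH}{\mathsf H}
\newcommand{\sI}{\mathsf I}
\newcommand{\sL}{\mathsf L}
\newcommand{\sD}{\mathsf D}
\newcommand{\sa}{\mathsf a}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Consistency and a phase transition\\ for polarized consensus-based sampling}
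\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that polarized consensus-based sampling (CBS), the gradient-free method of Bungert, Roith and Wacker, is consistent for non-Gaussian and multimodal targets as the kernel width $\kappa$ tends to zero. The inverse temperature $\beta$ and the time step stay fixed, and no correction is added to the method. In the mean-field regime on $\R^d$ this holds for every potential with bounded Hessian, once $\beta$ exceeds a value that does not depend on the target. Under a logarithmic Sobolev inequality the relative entropy decays exponentially to $O(\kappa^2)$ from every nondegenerate initial law. For smooth periodic targets and polynomially many particles we find the exact range of $\beta$. Above an explicit critical value the density of the swarm follows the Langevin dynamics with the accuracy of a kernel density estimate. Below it the swarm develops density errors of order one, even if it starts as an exact sample. For small time steps the critical value tends to $(2-2\ln2)^{-1}-1\approx0.629$.
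\end{abstract}

\section{Introduction}

Many inverse problems require samples from a density $\pi\propto\exp(-V)$ whose potential can be evaluated but not differentiated. Consensus-based sampling \cite{CHSV}, which grew out of consensus-based optimization \cite{PTTM}, uses a swarm for this purpose. The particles drift towards their mean, weighted by $\exp(-\beta V)$, and are driven by noise with the corresponding weighted covariance. The mean-field steady states are Gaussian, so no choice of parameters removes the bias for a non-Gaussian target.

Bungert, Roith and Wacker \cite{BRW} localized the mean and the covariance with a kernel of width $\kappa$. They showed that this polarized method preserves Gaussian targets, and they observed numerically that it can resolve several modes, though with a bias. As a long-term goal they asked for multimodal sampling methods whose consistency beyond the Gaussian case can be proved.

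The closest later work is by Bouillon, Bodard, Patrinos, Nuyens and Samaey \cite{BBPNS}. They derive a variant of polarized CBS as a formal approximation of Langevin dynamics and analyze it for Gaussian targets. They leave open how its stationary distribution relates to a non-Gaussian target \cite[Remark~6]{BBPNS}. Kernel localization is also used in ensemble Kalman methods \cite{RW,YW}, and the mean-field limit of standard CBS is proved in \cite{GHV}. Consistent gradient-free samplers can be built by other means, such as a Metropolis correction \cite{SWZ} or auxiliary particles which form difference quotients \cite{PSV,DV}. On the analytical side, limits of shrinking kernels go back to Oelschl\"ager \cite{O}. Recently, Agazzi, Bruno, Pasqualotto and Rigollet \cite{ABPR} proved convergence to the heat flow, uniformly in time, for a deterministic model with velocity $-\nabla\log(\mathsf k*\rho)$, where $\mathsf k$ is a Bessel kernel. Their interaction is repulsive. In polarized CBS it is attractive, and the diffusion which opposes it is a local covariance that may degenerate.

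In this paper we show that polarized CBS itself reaches the goal set in \cite{BRW}. To our knowledge this is the first consistency theorem for an unadjusted consensus-based sampler with non-Gaussian targets. The main idea is to treat the local mean and covariance together. Their combined distance from a Langevin step is bounded by one local relative entropy. We show that the average of this entropy is controlled by the Fisher information with respect to $\pi$, however far the swarm is from equilibrium. For large $\beta$ the dissipation of the Langevin step absorbs it.

Some condition on $\beta$ is needed, at least for the density of the swarm, although the formal limit is the Langevin dynamics for every $\beta>0$. A small excess of particles lowers the local covariance. This slows the particles down and makes the excess grow. We determine exactly when this feedback wins.

\paragraph{Main contributions}
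All results concern the Euler--Maruyama scheme with a Gaussian kernel and an arbitrary fixed time step $\tau\in(0,1]$.
\begin{itemize}
\item Section~\ref{sec:models}: We describe the method and identify a critical inverse temperature $\beta_c(\tau)<0.63$.
\item Section~\ref{sec:mf}: We prove global mean-field consistency on $\R^d$ for all potentials with $\|\nabla^2V\|\le L$, provided $\beta\gtrsim d/\tau^3$ (Theorem~\ref{thm:global}). With a logarithmic Sobolev constant $\alpha$, stationary states exist and the asymptotic relative entropy is $O(\beta\kappa^2L^2d/(\alpha\tau))$.
\item Section~\ref{ss:stable}: On the torus and for every $\beta>\beta_c(\tau)$, we prove that $J$ particles recover $\pi$ with uniform error $O(J^{-2/(d+4)}\sqrt{\log J})$ (Theorem~\ref{thm:stable}). This range includes the value $\beta=1$ used for sampling in \cite{BRW}.
\item Section~\ref{ss:unstable}: For every $\beta<\beta_c(\tau)$ we prove that the uniform error reaches order one for swarms of any size $J\approx\kappa^{-a}$ with $a>d$ (Theorem~\ref{thm:unstable}).
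\end{itemize}

\section{Models}\label{sec:models}

\subsection{Polarized consensus-based sampling}

Given $\beta,\kappa>0$ and $\tau\in(0,1]$, we abbreviate
\[
\gamma:=1+\beta,\qquad h:=\kappa^2,\qquad \eta:=\gamma\tau h .
\]
A particle at $x$ sees a measure $\rho$ through the local probability measure
\begin{equation}\label{eq:local}
\dd\rho^x(y)\propto\exp\Big(-\frac{|x-y|^2}{2h}-\beta V(y)\Big)\dd\rho(y).
\end{equation}
Its mean and covariance are denoted by $\sm[\rho](x)$ and $\sC[\rho](x)$. The Euler--Maruyama scheme for the sampling dynamics of \cite{BRW} is
\begin{equation}\label{eq:alg}
\boxed{x^{(i)}_{n+1}=x^{(i)}_n-\tau\big(x^{(i)}_n-\sm[\mu_n](x_n^{(i)})\big)+\sqrt{2\gamma\tau\,\sC[\mu_n](x_n^{(i)})}\;\xi_n^{(i)},}
\end{equation}
where $\mu_n:=\frac1J\sum_{i=1}^J\delta_{x_n^{(i)}}$. The variables $x_0^{(i)}\sim\rho_0$ and $\xi_n^{(i)}\sim\cN(0,\Id)$ are independent. The mean-field iteration is $\rho_{n+1}=\Phi(\rho_n)$ with
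\[
\Phi(\rho):=\int\cN\big(x-\tau(x-\sm[\rho](x)),\,2\gamma\tau\,\sC[\rho](x)\big)\dd\rho(x).
\]

\begin{proposition}\label{prop:chaos}
Let $V$ be continuous and bounded below. Then $\Phi$ is weakly continuous, and for every $n$ one has $\mu_n\to\rho_n$ weakly in probability as $J\to\infty$.
\end{proposition}
\begin{proof}
The integrands which define $\sm$ and $\sC$ are bounded continuous functions of $y$, and they depend continuously on $x$ in the supremum norm. Weak convergence of $\rho$ therefore implies locally uniform convergence of $\sm[\rho]$ and $\sC[\rho]$. Together with tightness this gives the continuity of $\Phi$. Given $\mu_n$, the new particles are independent. Hence $\int\phi\dd(\mu_{n+1}-\Phi(\mu_n))$ is centered with variance at most $\|\phi\|_\infty^2/J$, and we conclude by induction.
\end{proof}

\subsection{The critical inverse temperature}

Let $K$ denote convolution with $\cN(0,h\Id)$, and put $w:=e^{-\beta V}$ and $\lambda_\rho:=\log K(w\rho)$. Differentiating under the integral gives
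\begin{equation}\label{eq:tweedie}
\sm[\rho](x)=x+h\nabla\lambda_\rho(x),\qquad \sC[\rho](x)=h\Id+h^2\nabla^2\lambda_\rho(x).
\end{equation}
For a smooth positive density we expect, up to order $h^2$,
\[
\Phi(\rho)-\rho\approx\tau h\big(\gamma\Delta\rho-\dv(\rho\nabla\log(w\rho))\big)=\beta\tau h\,\cL^*\rho .
\]
Here $\cL=\Delta-\nabla V\cdot\nabla$ generates the Langevin diffusion $\mathrm dX=-\nabla V(X)\dd t+\sqrt2\dd W$, whose semigroup we call $P_t$.

This expansion does not see oscillations of wavelength $\kappa$. Proposition~\ref{prop:lin} will show that, to leading order, one step multiplies an oscillation of frequency $\xi$ by $A_\beta(h|\xi|^2)$, where
\begin{equation}\label{eq:symbol}
A_\beta(r):=e^{-\gamma\tau r}\Big(1+\tau r(1+\gamma r)e^{-r/2}\Big).
\end{equation}
The term $\gamma r$ in the bracket comes from the dependence of $\sC$ on $x$. It is invisible in the Fokker--Planck equation displayed in \cite{BRW}, which has $\dv(\sC\nabla\rho)$ in place of the It\^o term $\nabla^2:(\sC\rho)$. The two agree in the Gaussian case treated there; see also \cite[Section~4.2]{BBPNS}. We define
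\[
\beta_c(\tau):=\min\{\beta\ge0: A_\beta(r)\le1\text{ for all }r\ge0\},\qquad \beta_*:=\frac1{2-2\ln2}-1 .
\]

\begin{proposition}\label{prop:threshold}
If $\beta>\beta_c(\tau)$, then $A_\beta(r)\le e^{-cr}$ for some $c>0$. Moreover, $0<\beta_c(\tau)\le\beta_*$ for $\tau<1$, $\beta_c(1)=0$, and $\beta_c(\tau)\to\beta_*$ as $\tau\to0$.
\end{proposition}
\begin{proof}
The first claim follows from $\partial_\beta\log A_\beta(r)\le-\tau r+\tau r^2e^{-r/2}\le-(1-2/e)\tau r$. The function $e^{r/2}-r$ has minimum $2-2\ln2$, attained at $r_*=2\ln2$. For $\beta\ge\beta_*$ this gives $(1+\gamma r)e^{-r/2}\le\gamma$, so $A_\beta(r)\le e^{-\gamma\tau r}(1+\gamma\tau r)\le1$. For $\beta<\beta_*$ it gives $\partial_\tau A_\beta(r_*)>0$ at $\tau=0$, so $A_\beta(r_*)>1$ for small $\tau$. Next, $\log A_0(r)=\frac12\tau(1-\tau)r^2+O(r^3)$ shows that $\beta_c(\tau)>0$ for $\tau<1$. Finally, for $\tau=1$ the inequality $A_0\le1$ reads $r(1+r)\le2\sinh(r/2)e^r$, which is true.
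\end{proof}

\section{Mean-field analysis}\label{sec:mf}

In this section $\pi=e^{-V}$ is a probability density on $\R^d$, where $V\in C^2$ and $-L\Id\preceq\nabla^2V\preceq L\Id$. The normalization has no effect on the algorithm. Integrating $e^{-V(x+z)}\ge e^{-V(x)-\nabla V(x)\cdot z-L|z|^2/2}$ in $z$ shows that $V$ is bounded below. We assume
\begin{equation}\label{eq:ass}
\beta\ge\frac{C_0d}{\tau^3},\qquad \beta^2\kappa^2L\le\frac1{C_0},
\end{equation}
with a large absolute constant $C_0$. The letter $C$ denotes absolute constants independent of $C_0$. We will use repeatedly that
\begin{equation}\label{eq:small}
\max\Big\{\frac{hd}{\tau^2\eta},\ \frac d\gamma,\ \gamma^2hL,\ \frac{\eta Ld}{\tau^2},\ \gamma hLd\Big\}\le\frac4{C_0}.
\end{equation}
For a density $\rho$ we write $f:=\rho/\pi$ and $\psi:=\log f$. The relative entropy, the Fisher information and our Lyapunov function are
\[
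\sH[\rho]:=\KL(\rho|\pi),\qquad \sI[\rho]:=\int|\nabla\psi|^2\dd\rho,\qquad \sL[\rho]:=\sH[\rho]+\frac\eta4\sI[\rho].
\]
They are finite on the class $\cG$ of measures $\nu*\cN(0,\eta\Id)$, where $\nu$ is a probability measure with finite second moment. Expanding the square in $\sI$ and integrating by parts yields the known bound \cite{CELSZ}
\begin{equation}\label{eq:gradV}
\int|\nabla V|^2\dd\rho\le\sI[\rho]+2dL,\qquad\rho\in\cG .
\end{equation}

We use three classical facts \cite{BGL,F,L}. First, $\Gamma=\cN(z,s\Id)$ satisfies the Talagrand and logarithmic Sobolev inequalities
\begin{equation}\label{eq:gauss}
\frac1{2s}W_2^2(\nu,\Gamma)\le\KL(\nu|\Gamma)\le\frac s2\int\Big|\nabla\log\frac{\mathrm d\nu}{\mathrm d\Gamma}\Big|^2\dd\nu .
\end{equation}
Second, by Girsanov's theorem, adding an adapted drift $u_t$ to the Langevin diffusion costs at most $\frac14\E\int|u_t|^2\dd t$ in relative entropy on path space. Third, for a nondegenerate Gaussian $\nu$ there is an adapted F\"ollmer drift $a_t$ with
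\[
\int_0^Ta_t\dd t+\sqrt2W_T\sim\nu,\qquad \frac14\E\int_0^T|a_t|^2\dd t=\KL(\nu|\cN(0,2T\Id)).
\]

We begin by showing that the local covariance cannot collapse. Call $\rho_0$ \emph{nondegenerate} if it has finite second moment and $\sC[\rho_0]\succeq c_0h\Id$ on its support for some $c_0>0$. This covers every compactly supported measure which does not lie in a hyperplane and, by \eqref{eq:CR} below, every Gaussian density. Some such condition is necessary, since a swarm never leaves a hyperplane.

\begin{proposition}[No collapse]\label{prop:nocollapse}
If $\rho\in\cG$, then $\sC[\rho]\succeq\frac34h\Id$ and $\Phi(\rho)\in\cG$. If $\rho_0$ is nondegenerate, then $\rho_n\in\cG$ for all $n\ge n_0:=2+\lceil\log_+(1/c_0)\rceil$.
\end{proposition}
\begin{proof}
Let $U(y)=|x-y|^2/(2h)+\beta V(y)$. Since $U$ and $e^{-U}$ are negatively correlated, $\int U\dd\rho^x\le\int U\dd\rho$. If $\rho$ has finite second moment, it follows that $\int|y-x|^2\dd\rho^x(y)$ grows at most quadratically in $x$. So $\Phi(\rho)$ has finite second moment too.

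If $\rho=\nu*\cN(0,s\Id)$, then $\rho^x$ is a mixture of densities whose negative logarithms have Hessian at most $(1/h+\beta L+1/s)\Id$. The Cram\'er--Rao inequality bounds their covariances from below, and mixing preserves this bound. Hence
\begin{equation}\label{eq:CR}
\sC[\rho]\succeq\frac{h}{1+\beta Lh+h/s}\Id .
\end{equation}
On the other hand, $\sC[\rho]\succeq ch\Id$ on the support of $\rho$ implies that $\Phi(\rho)$ is a convolution with $\cN(0,2c\eta\Id)$. As $\beta Lh,\,h/\eta\le1/8$, the first claim follows. We also get $\sC[\rho_n]\succeq c_nh\Id$ with $1/c_{n+1}=9/8+1/(16c_n)$. Therefore $1/c_n\le6/5+16^{-n}/c_0\le2$ for $n\ge n_0-1$.
\end{proof}

If $\rho^x$ were equal to $\Gamma_x:=\cN(x-\gamma h\nabla V(x),h\Id)$, the particle at $x$ would perform an Euler step of length $\eta$ for the Langevin diffusion. We measure the defect by
\[
\sD_x:=\KL(\rho^x|\Gamma_x),\qquad \sD[\rho]:=\int\sD_x\dd\rho(x).
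\]
The next estimate is the core of the analysis. It does not require $\rho$ to be close to $\pi$.

\begin{proposition}[Control of the defect]\label{prop:defect}
For all $\rho\in\cG$,
\[
\sD[\rho]\le C\,\frac{hd}{\tau^2}\,\sI[\rho]+C\,\frac{\eta^2L^2d}{\tau^2}.
\]
\end{proposition}
\begin{proof}
Write $g=\nabla V(x)$, $p=\nabla\psi(x)$, $\sI=\sI[\rho]$ and
\[
\omega:=\int|y-x|^2\dd\Gamma_x(y)=hd+\eta^2|g|^2/\tau^2 .
\]
The number $\sD_x$ is finite, because $\rho$ is bounded and $\rho^x$ has Gaussian tails. The gradient of $\log(\mathrm d\rho^x/\mathrm d\Gamma_x)$ at $y$ is $\nabla\psi(y)-\gamma(\nabla V(y)-g)$. Thus \eqref{eq:gauss} gives
\begin{equation}\label{eq:second}
\int|y-x|^2\dd\rho^x\le4h\sD_x+2\omega
\end{equation}
and $\sD_x\le h\int|\nabla\psi|^2\dd\rho^x+h\gamma^2L^2\int|y-x|^2\dd\rho^x$. Since $\gamma hL$ is small, these combine to
\begin{equation}\label{eq:Dx}
\sD_x\le2h\int|\nabla\psi|^2\dd\rho^x+4h\gamma^2L^2\omega .
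\end{equation}
The same argument applies to $\pi$, for which $\psi=0$, and shows $\int|y-x|^2\dd\pi^x\le3\omega$. Moreover, $\rho\in\cG$ implies $\nabla^2\log\rho\succeq-\Id/\eta$. Hence $\psi$ is semiconvex:
\begin{equation}\label{eq:semi}
\psi(z)\ge\psi(y)+\nabla\psi(y)\cdot(z-y)-|z-y|^2/\eta\qquad\text{for all }y,z.
\end{equation}
We treat the set $F:=\{x:\eta|p|^2\le1,\ \eta|g|^2\le\tau^2\}$ and its complement separately.

\emph{Step 1: points in $F$.} Here $\omega\le2\eta$, so Jensen's inequality and \eqref{eq:semi} give $\log\int f\dd\pi^x\ge\psi(x)-\sqrt6-6$. Since $\rho^x=f\pi^x/\int f\dd\pi^x$, we obtain
\begin{equation}\label{eq:dom}
\frac{\rho(x)\rho^x(y)}{\rho(y)}\le e^9\,\frac{\pi(x)\pi^x(y)}{\pi(y)} .
\end{equation}
Let $r(y)=V(y)-V(x)-g\cdot(y-x)$, so that $|r(y)|\le L|y-x|^2/2$. Then $\pi^x=e^{-\gamma r}\Gamma_x/\int e^{-\gamma r}\dd\Gamma_x$, and the denominator is at least $e^{-\gamma L\omega/2}\ge e^{-1}$. With $z=y-x+\gamma hg$ we have
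\[
g\cdot(y-x)=g\cdot z-\gamma h|g|^2\le\frac{|z|^2}{4\gamma h},\qquad
\beta|r(y)|\le\gamma L|z|^2+\gamma L\eta\le\frac{|z|^2}{4\gamma h}+1 .
\]
As $\pi(x)/\pi(y)=e^{g\cdot(y-x)+r(y)}$, the right-hand side of \eqref{eq:dom} is at most $Ce^{|z|^2/(2\gamma h)}$ times the density of $\cN(0,h\Id)$ at $z$. This function of $z$ has integral $C(1-1/\gamma)^{-d/2}\le C$. For fixed $y$, the map $x\mapsto z$ is injective and its Jacobian determinant has modulus at least $(1-\gamma hL)^d\ge1/2$. Therefore $\int_F\rho(x)\rho^x(y)\dd x\le C\rho(y)$, and
\begin{equation}\label{eq:onF}
\int_F\int|\nabla\psi|^2\dd\rho^x\dd\rho(x)\le C\sI .
\end{equation}

\emph{Step 2: points outside $F$.} We show that a large value of $\nabla\psi$ near $x$ forces $\ell:=\log(P_\eta f/f)$ to be large at $x$. Fix $y$ and put $q=\nabla\psi(y)$, $v=y-x$, $u=q/6$ and $Y_t=x+tu+\sqrt2W_t$. On $[0,\eta]$, the entropy of $Y$ relative to the Langevin diffusion started at $x$ is at most
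\[
\frac14\E\int_0^\eta|u+\nabla V(Y_t)|^2\dd t\le\eta|u|^2+\eta|g|^2+d .
\]
We apply the Gibbs variational principle and then \eqref{eq:semi}, from $x$ to $y$ and from $y$ to $Y_\eta$:
\begin{align*}
\ell(x)&\ge\E\psi(Y_\eta)-\psi(x)-\eta|u|^2-\eta|g|^2-d\\
&\ge p\cdot v+q\cdot(\eta u-v)-\frac{|v|^2+|\eta u-v|^2}\eta-\eta|u|^2-\eta|g|^2-3d\\
&\ge\frac{\eta|q|^2}{12}+(p-q)\cdot v-\frac{3|v|^2}\eta-\eta|g|^2-3d .
\end{align*}
By Young's inequality and $\ell\le1+\ell_+^2$ this yields
\[
\eta|\nabla\psi(y)|^2\le C\big(\ell_+(x)^2+d+\eta|p|^2+\eta|g|^2+|y-x|^2/\eta\big).
\]
Insert this into \eqref{eq:Dx}, use \eqref{eq:second}, and absorb the term $C(h/\eta)^2\sD_x$. We get
\[
\sD_x\le\frac{Ch}\eta\Big(\ell_+^2+d+\eta|p|^2+\frac{\eta|g|^2}{\tau^2}\Big)+Ch\gamma^2L^2\omega .
\]
Let $B:=\{x:\eta|g|^2>\tau^2\}$. Outside $F$ we have $\eta|p|^2+1_B\,\eta|g|^2/\tau^2\ge1$, and so
\begin{equation}\label{eq:offF}
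\sD_x\le\frac{Ch}\eta\ell_+^2+Chd\Big(|p|^2+1_B\frac{|g|^2}{\tau^2}\Big)+Ch\gamma^2L^2\omega,\qquad x\notin F .
\end{equation}
To integrate the first term we use $\log t\le2(\sqrt t-1)$, then $\sqrt{P_\eta f}\ge P_\eta\sqrt f$, and then the spectral theorem:
\begin{equation}\label{eq:ell}
\int\ell_+^2\dd\rho\le4\int\big(\sqrt{P_\eta f}-\sqrt f\big)^2\dd\pi\le8\int\sqrt f\,(1-P_\eta)\sqrt f\dd\pi\le2\eta\sI .
\end{equation}

\emph{Step 3: the tails.} Put $b=\tau^2/\eta\ge8dL$ and $\chi=(1-b/(2|g|^2))_+$. Then $\chi\ge1/2$ on $B$, and $|g|^2>b/2$ wherever $\chi>0$. It follows that $\dv(\chi g)\le\frac14\chi|g|^2+4L|g|^2/b$ almost everywhere. Integration by parts and \eqref{eq:gradV} give
\[
\int\chi|g|^2\dd\rho=\int\big(\chi g\cdot\nabla\psi+\dv(\chi g)\big)\dd\rho\le\frac12\int\chi|g|^2\dd\rho+\sI+\frac{4L}b(\sI+2dL).
\]
Thus $\int_B|g|^2\dd\rho\le C(\sI+\eta L^2d/\tau^2)$. Together with \eqref{eq:gradV}, \eqref{eq:Dx} and \eqref{eq:onF}--\eqref{eq:ell} this shows
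\[
\sD[\rho]\le\frac{Chd}{\tau^2}\Big(\sI+\frac{\eta L^2d}{\tau^2}\Big)+Ch\gamma^2L^2\big(hd+\gamma^2h^2(\sI+2dL)\big).
\]
The claim follows from \eqref{eq:small} and $\gamma h=\eta/\tau$.
\end{proof}

To absorb the defect, we need each step to dissipate the Fisher information of the \emph{new} iterate. We obtain this by combining the Girsanov comparison used for Langevin algorithms \cite{D} with a time reversal in the spirit of \cite{F}.

\begin{proposition}[Dissipation]\label{prop:diss}
For all $\rho\in\cG$,
\[
\sL[\Phi(\rho)]\le\sH[\rho]+C\sD[\rho]+C\eta^3L^2\sI[\rho]+C\eta^2L^2d .
\]
\end{proposition}
\begin{proof}
Let $c_1,\dots,c_d\ge3/4$ be the eigenvalues of $\sC[\rho](x)/h$. Put $v=\sm[\rho](x)-x+\gamma h\nabla V(x)$ and $\nu_x:=\cN(\tau v,2\gamma\tau\sC[\rho](x)-\eta\Id)$. The function $\varphi(c)=c-1-\log c$ satisfies $\varphi(2c-1)\le9\varphi(c)$ for $c\ge3/4$, as one sees by comparing second derivatives. Gaussians maximize the entropy for given mean and covariance, so
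\[
\KL(\nu_x|\cN(0,\eta\Id))=\frac{\tau^2|v|^2}{2\eta}+\frac12\sum_i\varphi(2c_i-1)\le9\Big(\frac{|v|^2}{2h}+\frac12\sum_i\varphi(c_i)\Big)\le9\sD_x .
\]
Let $X_0\sim\rho$. Given $X_0=x$, let $a_t$ be the F\"ollmer drift of $\nu_x$ on $[0,\eta/2]$, extended by zero afterwards. Define
\[
X_t:=X_0-t\nabla V(X_0)+\int_0^ta_s\dd s+\sqrt2W_t,\qquad0\le t\le\eta .
\]
Then $X_\eta$ has law $\rho':=\Phi(\rho)$, we have $\E\int|a_t|^2\dd t\le36\sD[\rho]$, and
\begin{equation}\label{eq:move}
M:=\sup_{t\le\eta}\E|X_t-X_0|^2\le C\eta^2(\sI[\rho]+2dL)+C\eta\sD[\rho]+C\eta d .
\end{equation}
Let $\mathbf P$ be the law of $X$, and $\mathbf Q$ the law of the Langevin diffusion started from $\pi$. Girsanov's theorem gives
\begin{equation}\label{eq:upper}
\KL(\mathbf P|\mathbf Q)\le\sH[\rho]+18\sD[\rho]+\tfrac12\eta L^2M .
\end{equation}

For a lower bound consider the path functional
\[
Z:=X_{\eta/2}-X_\eta+\int_{\eta/2}^\eta\nabla V(X_t)\dd t .
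\]
By reversibility, $(X_\eta,Z)$ has law $\pi\otimes\cN(0,\eta\Id)$ under $\mathbf Q$. Data processing, the chain rule for entropy and \eqref{eq:gauss} yield
\[
\KL(\mathbf P|\mathbf Q)\ge\sH[\rho']+\frac1{2\eta}\E\big|\E[Z|X_\eta]\big|^2,
\]
with expectations under $\mathbf P$. Under $\mathbf P$, the increment $B=\sqrt2(W_\eta-W_{\eta/2})\sim\cN(0,\eta\Id)$ is independent of $X_\eta-B$. Hence $\E[B|X_\eta]=-\eta\nabla\log\rho'(X_\eta)$. Since $X_\eta-X_{\eta/2}=B-\frac\eta2\nabla V(X_0)$, the variable $Z$ differs from $-B+\eta\nabla V(X_\eta)$ by at most $2\eta L\sqrt M$ in $L^2$. Consequently
\[
\KL(\mathbf P|\mathbf Q)\ge\sH[\rho']+\frac\eta4\sI[\rho']-2\eta L^2M .
\]
Combining this with \eqref{eq:upper}, \eqref{eq:move} and $\eta L\le1$ proves the claim.
\end{proof}

\begin{theorem}[Global consistency]\label{thm:global}
There are absolute constants $C_0,C_1$ such that the following holds. Let $\pi=e^{-V}$ be a probability density with $V\in C^2(\R^d)$ and $\|\nabla^2V\|\le L$. Assume \eqref{eq:ass} and set $\eps:=C_1\beta\kappa^2L^2d/\tau$. Then
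\begin{equation}\label{eq:lyap}
\sL[\Phi(\rho)]\le\sL[\rho]-\frac\eta8\big(\sI[\rho]-\eps\big)\qquad\text{for all }\rho\in\cG .
\end{equation}
\begin{enumerate}
\item[(i)] Suppose that $\pi$ satisfies the logarithmic Sobolev inequality $2\alpha\sH\le\sI$ with $\alpha\in(0,L]$. Then for every nondegenerate $\rho_0$, with $n_0$ as in Proposition~\ref{prop:nocollapse},
\[
\KL(\rho_n|\pi)\le e^{-\alpha\eta(n-n_0)/8}\,\sL[\rho_{n_0}]+\frac\eps\alpha,\qquad n\ge n_0 .
\]
The map $\Phi$ has a nondegenerate fixed point, and every such fixed point $\rho_\infty$ satisfies $\KL(\rho_\infty|\pi)\le\eps/\alpha$.
\item[(ii)] Without any further assumption on $\pi$, fix $\beta$, $\tau$ and a Gaussian density $\rho_0$, and let $N=\lceil\kappa^{-4}\rceil$. Then $\frac1N\sum_{n<N}\rho_n\to\pi$ in total variation as $\kappa\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Propositions~\ref{prop:defect} and~\ref{prop:diss} and \eqref{eq:small} give
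\[
\sL[\Phi(\rho)]\le\sH[\rho]+\frac C{C_0}\eta\,\sI[\rho]+C\frac{\eta^2L^2d}{\tau^2}.
\]
This implies \eqref{eq:lyap} once $C_0\ge8C$.

In (i) we have $\sL\le\sI/\alpha$, because $\alpha\eta\le1$. Hence $\sL[\Phi(\rho)]\le(1-\alpha\eta/8)\sL[\rho]+\eta\eps/8$ on $\cG$, and both bounds follow from Proposition~\ref{prop:nocollapse}. For large $M$ the set $\{\rho\in\cG:\sL[\rho]\le M\}$ is nonempty, convex and invariant under $\Phi$. It is also weakly compact. Indeed, $\sH$ has compact sublevel sets, $\sI$ is lower semicontinuous, and a weak limit of convolutions with $\cN(0,\eta\Id)$ is again such a convolution. Finite entropy implies a finite second moment, since $\pi$ has Gaussian tails. Proposition~\ref{prop:chaos} and the Schauder--Tychonoff theorem now give a fixed point.

For (ii) we average in time, as in \cite{BCESZ}. For small $\kappa$ we have $\rho_0\in\cG$, and both $\sL[\rho_0]$ and $N\eta\eps$ stay bounded. Summing \eqref{eq:lyap} and using convexity, we see that the average $\bar\rho=\bar f\pi$ satisfies $\sH[\bar\rho]=O(1)$ and $\sI[\bar\rho]=O(\kappa^2)$. By the second bound, every sequence $\kappa\to0$ has a subsequence along which $\bar f^{1/2}$ converges to a constant in $L^2_{\rm loc}$. By the first bound, $\bar f$ is uniformly integrable with respect to $\pi$. So the constant is $1$ and $\bar f\to1$ in $L^1(\pi)$.
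\end{proof}

In case (i), Proposition~\ref{prop:chaos} and Pinsker's inequality show that the particle method \eqref{eq:alg} satisfies
\[
\lim_{\kappa\to0}\ \limsup_{n\to\infty}\ \lim_{J\to\infty}\ \E\Big|\frac1J\sum_{i=1}^J\phi(x_n^{(i)})-\int\phi\dd\pi\Big|=0\qquad\text{for all }\phi\in C_b(\R^d).
\]
In particular, all modes receive their correct weights, including modes which the initial law misses.

\begin{example}
Let $V$ be a positive definite quadratic plus a bounded $C^2$ function with bounded Hessian. Then (i) applies, by the Holley--Stroock principle \cite{BGL}. This class contains the Rastrigin potential and the bimodal Gaussian mixtures tested in \cite{BRW}. High barriers make $\alpha$ small, but $\alpha$ does not enter \eqref{eq:ass}. For $\delta\le1$, take $\tau=1$, $\beta=C_0d$, and $\eta$ a small multiple of $\alpha\delta/(L^2d)$. Then $\KL(\rho_n|\pi)\le\delta$ after $O(L^2d/(\alpha^2\delta))$ further steps from $\rho_{n_0}$, up to a logarithmic factor. This is the order obtained in \cite{VW} for the Langevin algorithm with exact gradients.
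\end{example}

\section{Finite swarms and the phase transition}\label{sec:finite}

We now let $J\to\infty$ and $\kappa\to0$ simultaneously, for an arbitrary fixed $\beta>0$. Let $V$ be smooth on $\T^d=\R^d/\mathbb Z^d$, and let $\rho_0$ be a smooth positive probability density. In \eqref{eq:local} measures are extended periodically, and the particles in \eqref{eq:alg} are taken modulo $\mathbb Z^d$. We compare the kernel density estimate $K\mu_n$ of the swarm with $u_{t_n}$, where
\[
\partial_tu_t=\cL^*u_t,\qquad u_0=\rho_0,\qquad t_n:=n\beta\tau h .
\]
By standard parabolic theory, $u_t$ is bounded below uniformly in $t$. Moreover, $u_t-\pi$ and $P_t\phi-\int\phi\dd\pi$ decay exponentially in every $C^k$, uniformly for $\phi$ in bounded subsets of $C^\infty$. From now on $\kappa$ is small, and constants may depend on $d,V,\rho_0,\beta,\tau$ but not on $\kappa,J,n$. We write $\langle\phi,e\rangle=\int_{\T^d}\phi\dd e$.

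\subsection{Linearization}

We need a norm which does not resolve individual particles. For a signed measure $e$ and a function $\phi$ on $\T^d$ let
\[
G:=(1-h\Delta)^{-(d+1)},\qquad\|e\|:=\|Ge\|_\infty,\qquad|\phi|_k:=\sum_{j\le k}\kappa^j\|\nabla^j\phi\|_\infty .
\]
The operator $G$ is convolution with a probability density rescaled by $\kappa$. This density is $C^1$ and decays exponentially together with its gradient. With $s=2d+2$, integration by parts gives
\begin{equation}\label{eq:test}
|\langle\phi,e\rangle|\le C|\phi|_s\|e\|,\qquad\Big|\int_{\R^d}\kappa^{-d}\varphi\Big(\frac{y-x}\kappa\Big)\dd e(x)\Big|\le C\|\varphi\|_{W^{s,1}(\R^d)}\|e\| .
\end{equation}
A Fourier multiplier $m(\kappa\xi)$ is a convolution whose kernel has $L^1$ norm at most $C\|m\|_{H^d(\R^d)}$. This bounds its operator norm for $\|\cdot\|$ and on every $L^p$. Let $\cA$ be the multiplier $A_\beta(h|\xi|^2)$.

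\begin{proposition}\label{prop:lin}
Consider a family of probability densities $u$ which is bounded in $C^\infty(\T^d)$ and bounded away from zero. There is $\delta_0\in(0,1)$ such that, uniformly over this family and all probability measures $\mu=u+e$ with $\|e\|\le\delta_0$, one has $\|\Phi(\mu)\|_\infty\le C$, $\sC[\mu]\preceq Ch\Id$, and
\begin{gather}
\Phi(\mu)-\Phi(u)=\cA e+\kappa\dv R,\qquad\|R\|_\infty\le C(\kappa+\|e\|)\|e\|,\label{eq:strong}\\
\big|\langle\phi,\Phi(\mu)-\Phi(u)\rangle-\langle\phi+\beta\tau h\cL\phi,e\rangle\big|\le C\kappa(h+\|e\|)\|e\|\,\|\phi\|_{C^{s+4}},\label{eq:weak}\\
\|\Phi(u)-u-\beta\tau h\cL^*u\|_\infty\le Ch^2.\label{eq:cons}
\end{gather}
\end{proposition}
\begin{proof}
Put $\omega=(\kappa+\|e\|)\|e\|$ and $\theta=\lambda_\mu-\lambda_u=\log(1+K(we)/K(wu))$. By \eqref{eq:test} we have $|Ke|_k\le C_k\|e\|$ and $|K(we)-wKe|_k\le C_k\kappa\|e\|$ for all $k$. Also $\|K(wu)-wu\|_{C^k}\le C_kh$. For small $\delta_0$ it follows that
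\begin{equation}\label{eq:theta}
|\theta|_k\le C_k\|e\|,\qquad|u\theta-Ke|_k\le C_k\omega .
\end{equation}
For a pair $\sa=(b,S)$ let $p(\cdot\,;\sa)$ be the density of $\cN(\tau b,2\gamma\tau(\Id+S))$. By \eqref{eq:tweedie}, a particle at $x$ jumps to $x+\kappa z$ with $z\sim p(\cdot\,;\sa_\mu(x))$, where $\sa_\mu:=(\kappa\nabla\lambda_\mu,h\nabla^2\lambda_\mu)$. We have $|\sa_u|_k\le C_k\kappa$ and $|\sa_\mu-\sa_u|_k\le C_k\|e\|$. This bounds $\sC[\mu]$. Together with \eqref{eq:test} and $\|\mu\|\le C$, it also bounds $\Phi(\mu)$.

For \eqref{eq:strong} write $p(z;\sa)-p(z;0)=\dv_zj(z;\sa)$, where
\[
j(z;\sa):=\int_0^1(-\tau b+\gamma\tau S\nabla_z)\,p(z;t\sa)\dd t .
\]
Near $\sa=0$ this is a smooth function of $\sa$ with values in the Schwartz space, and $j(\cdot\,;0)=0$. If $Q$ denotes convolution with $\cN(0,2\eta\Id)$, then
\[
\Phi(\mu)=Q\mu+\kappa\dv\mathcal J_\mu,\qquad\mathcal J_\mu(y):=\int_{\R^d}\kappa^{-d}j\Big(\frac{y-x}\kappa;\sa_\mu(x)\Big)\dd\mu(x).
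\]
Split $\mathrm d\mu=u\dd x+\mathrm de$ in this integral. The part with $\mathrm de$ is $O(\omega)$ by \eqref{eq:test}. In the other part we use
\[
j(\cdot\,;\sa_\mu)-j(\cdot\,;\sa_u)=(-\tau\kappa\nabla\theta+\gamma\tau h\nabla^2\theta\,\nabla_z)p(\cdot\,;0)+O(\omega)
\]
in the Schwartz space. By \eqref{eq:theta}, $u\kappa^k\nabla^k\theta=\kappa^k\nabla^kKe+O(\omega)$ for $k=1,2$. Hence
\[
\mathcal J_\mu-\mathcal J_u=Q(-\tau\kappa\nabla+\gamma\tau\kappa^3\nabla\Delta)Ke+O(\omega).
\]
Since $\cA=Q(1-\tau h\Delta K+\gamma\tau h^2\Delta^2K)$, this proves \eqref{eq:strong}.

For \eqref{eq:weak} let $\|\phi\|_{C^{s+4}}\le1$ and $T_\mu\phi(x):=\int\phi(x+\kappa z)p(z;\sa_\mu(x))\dd z$. Then
\begin{equation}\label{eq:split}
\langle\phi,\Phi(\mu)-\Phi(u)\rangle=\langle T_\mu\phi,e\rangle+\langle T_\mu\phi-T_u\phi,u\rangle .
\end{equation}
With $(b,S)=\sa_\mu(x)$, Taylor's formula gives
\[
T_\mu\phi=\phi+\kappa\tau b\cdot\nabla\phi+h\big(\gamma\tau(\Id+S)+\tfrac12\tau^2b\otimes b\big):\nabla^2\phi+\kappa^3r(x,\sa_\mu(x)),
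\]
where $r$ has bounded derivatives up to order $s$. Consequently
\begin{align}
T_\mu\phi&=\phi+\tau h\nabla\log(wu)\cdot\nabla\phi+\gamma\tau h\Delta\phi+O(\kappa^3+\kappa\|e\|)&&\text{in }|\cdot|_s,\label{eq:T}\\
T_\mu\phi-T_u\phi&=\tau h\nabla\theta\cdot\nabla\phi+\gamma\tau h^2\nabla^2\theta:\nabla^2\phi+O(h\omega)&&\text{in }L^\infty.\notag
\end{align}
Put $\Psi=\Delta\phi+\nabla\log u\cdot\nabla\phi$. We integrate by parts and use \eqref{eq:theta} and $|K\Psi-\Psi|_s\le Ch$ to get
\[
\langle T_\mu\phi-T_u\phi,u\rangle=-\tau h\langle\Psi,u\theta\rangle+O(h\omega)=-\tau h\langle\Psi,e\rangle+O(h\omega).
\]
In \eqref{eq:split} the terms containing $\nabla\log u$ now cancel, and \eqref{eq:weak} follows.

Finally, with $\xi\sim\cN(0,\Id)$ we have
\begin{equation}\label{eq:even}
\Phi(u)(y)=\int u(y-\kappa z)\,p(z;\sa_u(y-\kappa z))\dd z,\qquad\lambda_u(x)=\log\E(wu)(x+\kappa\xi).
\end{equation}
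These formulas make sense for small $\kappa$ of either sign. They show that $\Phi(u)$ is smooth in $\kappa$, even in $\kappa$ (substitute $-z$ for $z$), and equal to $u$ at $\kappa=0$. Testing with $\phi$ and using \eqref{eq:T} with $e=0$ identifies the coefficient of $\kappa^2$ as $\beta\tau\cL^*u$. This proves \eqref{eq:cons}.
\end{proof}

Let $\bar u_n$ be deterministic densities from such a family, with $\bar u_0=\rho_0$. Set $e_n:=\mu_n-\bar u_n$ and $r_n:=\Phi(\bar u_n)-\bar u_{n+1}$. Let $n_*$ be the first $n$ with $\|e_n\|>\delta_0$. We define the noise by $\zeta_0:=e_0$ and $\zeta_n:=1_{\{n\le n_*\}}(\mu_n-\Phi(\mu_{n-1}))$. For $n<n_*$ we then have
\begin{equation}\label{eq:error}
e_{n+1}=\cA e_n+\kappa\dv R_n+r_n+\zeta_{n+1},\qquad\|R_n\|_\infty\le C(\kappa+\|e_n\|)\|e_n\| .
\end{equation}
For $n\ge1$ and given the past, $\langle\phi,\zeta_n\rangle$ is a sum of $J$ independent centered terms, each bounded by $2\|\phi\|_\infty/J$. The Gaussian Poincar\'e inequality and the bounds on $\sC[\mu]$ and $\Phi(\mu)$ give
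\begin{equation}\label{eq:var}
\operatorname{Var}\big(\langle\phi,\zeta_n\rangle\,\big|\,\text{past}\big)\le\frac{Ch}J\|\nabla\phi\|_2^2 .
\end{equation}
For $n=0$ the variance is at most $C\|\phi\|_2^2/J$. Freedman's inequality \cite{Fr} states that a martingale $M$ started at zero, with increments bounded by $b$ and total conditional variance at most $v$, satisfies $\mathbb P(|M|\ge t)\le2\exp(-t^2/(2v+2bt))$. Revealing the particles one at a time, we obtain for deterministic $\phi_0,\dots,\phi_n$
\begin{equation}\label{eq:freedman}
\mathbb P\Big(\Big|\sum_{k\le n}\langle\phi_k,\zeta_k\rangle\Big|\ge t\Big)\le2\exp\Big(\frac{-cJt^2}{\|\phi_0\|_2^2+h\sum_{k\ge1}\|\nabla\phi_k\|_2^2+t\max_k\|\phi_k\|_\infty}\Big).
\end{equation}

\subsection{Consistency above the critical value}\label{ss:stable}

\begin{theorem}\label{thm:stable}
Let $\beta>\beta_c(\tau)$. There is a constant $C$ with the following property. If $\kappa\le1/C$, $J\ge2$, $N\ge1$ and
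\[
\sigma:=\sqrt{\frac{\log(NJ)}{J\kappa^d}}\le\frac\kappa C,
\]
then with probability at least $1-1/J$,
\[
\max_{n\le N}\|K\mu_n-u_{t_n}\|_\infty\le C(\kappa^2+\sigma).
\]
\end{theorem}
\begin{proof}
Take $\bar u_n=u_{t_n}$, so that $\|r_n\|_\infty\le Ch^2$ by \eqref{eq:cons}. We control long waves by the decay of $P_t$ and short waves by the damping in $\cA$.

By Proposition~\ref{prop:threshold}, $\log A_\beta(r)\le-cr$. All derivatives of $\log A_\beta$ are bounded on $[0,\infty)$. So the functions $\xi\mapsto A_\beta(|\xi|^2/k)^k$, $k\ge1$, form a bounded set in the Schwartz space. Thus $\cA^k$ is convolution with a function from a bounded set of Schwartz functions, rescaled by $\sqrt{kh}$. In particular, the operators $\cA^k$ are uniformly bounded, and
\begin{equation}\label{eq:smooth}
\|\cA^k\kappa\dv R\|\le C(1+k)^{-1/2}\|R\|_\infty,\qquad k\ge0 .
\end{equation}
For $k=0$ we used that $\kappa\nabla G$ is bounded. Let $m=\lceil t_*/h\rceil$ with $t_*\in(0,1)$ to be chosen, and let $h\le t_*$. We write $C_*$ for constants which also depend on $t_*$. The functions $\phi^y:=\cA^mG\delta_y$ are bounded in each $C^k$ by such a constant, and $\|\cA^me\|=\sup_y|\langle\phi^y,e\rangle|$. For fixed $n$, the functions
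\[
\phi_k^y:=P_{t_n-t_k}\phi^y-\int\phi^y\dd\pi,\qquad k\le n,
\]
satisfy $\|\phi_k^y\|_{C^{s+4}}\le C_*e^{-c(t_n-t_k)}$.

\emph{Step 1: noise.} With probability at least $1-1/J$, for all $l\le n\le N$ and all $y$,
\begin{equation}\label{eq:noise}
\Big\|\sum_{k=l}^n\cA^{n-k}\zeta_k\Big\|\le C\sigma,\qquad\Big|\sum_{k=0}^n\langle\phi_k^y,\zeta_k\rangle\Big|\le C_*\sigma .
\end{equation}
For the first bound apply \eqref{eq:freedman} to $\phi_k=1_{\{k\ge l\}}\cA^{n-k}G\delta_y$. Here $\|\phi_k\|_\infty+\|\phi_k\|_2^2\le C\kappa^{-d}$. Plancherel's identity, with $r=h|\xi|^2$, gives
\[
h\sum_k\|\nabla\phi_k\|_2^2\le\sum_{\xi\ne0}\frac{r(1+r)^{-2d-2}}{1-e^{-2cr}}\le C\kappa^{-d}.
\]
For the second bound the denominator in \eqref{eq:freedman} is at most $C_*(1+t)$. In both cases, for fixed $l,n,y$, a large constant in \eqref{eq:noise} makes the failure probability smaller than any prescribed power of $1/(NJ)$. Since $J\ge\kappa^{-d-2}$, both sums are Lipschitz in $y$ with a constant which is polynomial in $NJ$. A union bound over $l$, $n$ and a grid of polynomially many $y$ proves \eqref{eq:noise}. We work on this event.

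\emph{Step 2: long waves.} Let $n\le N$ and suppose that $\|e_k\|\le E\le\kappa$ for all $k<n$, so that $n\le n_*$. For $k<n$ we have
\[
\|\phi_k^y-\phi^y_{k+1}-\beta\tau h\cL\phi^y_{k+1}\|_{C^s}\le C_*h^2e^{-c(t_n-t_k)}.
\]
Hence \eqref{eq:weak} gives
\[
\big|\langle\phi_{k+1}^y,e_{k+1}-\zeta_{k+1}\rangle-\langle\phi_k^y,e_k\rangle\big|\le C_*e^{-c(t_n-t_k)}\big(\kappa(h+E)E+h^2\big).
\]
We sum over $k$ and use that $e_n$ has mass zero. This yields
\begin{equation}\label{eq:long}
\|\cA^me_n\|\le C_*\big((\kappa+E/\kappa)E+h+\sigma\big).
\end{equation}

\emph{Step 3: short waves.} Under the same hypothesis, iterate \eqref{eq:error} over the last $m$ steps and apply \eqref{eq:long} at time $n-m$. If $n<m$, iterate from $e_0=\zeta_0$ instead. By \eqref{eq:smooth}, the terms $R_k$ contribute at most $C\sqrt m\,\kappa E\le C\sqrt{t_*}E$. In both cases we obtain
\[
\|e_n\|\le C\sqrt{t_*}\,E+C_*(\kappa+E/\kappa)E+C_*(h+\sigma).
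\]
Fix $t_*$ such that $C\sqrt{t_*}\le1/4$, and put $E=2C_*(h+\sigma)$. If $\kappa$ and $\sigma/\kappa$ are small enough, then $E\le\kappa$ and $C_*(\kappa+E/\kappa)\le1/4$. Thus $\|e_n\|\le E$, and by induction this holds for all $n\le N$. It remains to note that $\|K\mu_n-u_{t_n}\|_\infty\le C\|e_n\|+Ch$.
\end{proof}

With $\kappa=J^{-1/(d+4)}$ and $n=\lceil C\kappa^{-2}\log J\rceil$, the theorem gives
\[
\|K\mu_n-\pi\|_\infty\le CJ^{-2/(d+4)}\sqrt{\log J}
\]
for large $J$, with probability at least $1-1/J$. Up to logarithms, this is the rate of a Gaussian kernel estimate built from $J$ independent exact samples. The same rate persists for any polynomial number of steps.

\subsection{Instability below the critical value}\label{ss:unstable}

The next proof follows the approach of Guo and Strauss \cite{GS} and Grenier \cite{G} from linear to nonlinear instability. Here the perturbation is not ours to choose, since it is the sampling noise of the swarm.

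\begin{theorem}\label{thm:unstable}
Let $0<\beta<\beta_c(\tau)$, $a>d$ and $J=\lceil\kappa^{-a}\rceil$. For every smooth positive $\rho_0$, in particular for $\rho_0=\pi$, there are $c,C>0$ such that
\[
\lim_{\kappa\to0}\mathbb P\Big(\max_{n\le C\log(1/\kappa)}\|K\mu_n-u_{t_n}\|_\infty\ge c\Big)=1 .
\]
\end{theorem}
\begin{proof}
Constants may now depend on $a$. Let $\Lambda=\max A_\beta>1$ and $\sigma=(J\kappa^d)^{-1/2}$. For $\epsilon\in(0,1/13)$ put
\[
\Lambda_+=\Lambda^{1+\epsilon},\qquad\Lambda_-=\Lambda^{1-6\epsilon},\qquad N=\Big\lceil\frac{\log(1/\sigma)}{(1-2\epsilon)\log\Lambda}\Big\rceil .
\]
Then $\Lambda_-^2>\Lambda_+$. We fix $\epsilon$ so small that $\kappa N(\Lambda_+/\Lambda_-)^N\to0$. Let $\chi$ be a smooth frequency cutoff in the variable $\kappa\xi$. We choose it equal to $1$ where $A_\beta\ge\Lambda^{1-4\epsilon}$, with compact support in the set where $A_\beta>\Lambda^{1-5\epsilon}$. Differentiating $A_\beta^{\pm k}$ only produces powers of $k$. The multiplier bound therefore gives, in operator norm,
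\begin{equation}\label{eq:growth}
\|\cA^k\|\le C\Lambda_+^k,\qquad\|\cA^k(1-\chi)\|\le C\Lambda^{(1-3\epsilon)k},\qquad\|\cA^{-k}\chi\|\le C\Lambda_-^{-k}.
\end{equation}

\emph{Step 1: an accurate reference solution.} Let $U(t,h)$ be a polynomial with coefficients in $C^\infty(\T^d)$, of mass one, with $U(0,h)=\rho_0$. By \eqref{eq:even}, the residual $\Phi(U(t,h))-U(t+h,h)$ is smooth in $(t,\kappa)$ near zero, even in $\kappa$, and zero at $\kappa=0$. So it has a Taylor expansion in $(t,h)$ whose terms are divisible by $h$ and have mass zero. Suppose that the first nonzero homogeneous term is $hq(t,h)$, of degree $j$. There is a homogeneous polynomial $U'$ of degree $j$ and mass zero with
\[
U'(0,h)=0,\qquad U'(t+h,h)-U'(t,h)=hq(t,h).
\]
Since $\Phi$ is the identity at $h=0$, formula \eqref{eq:even} gives $\Phi(U+U')-\Phi(U)-U'=O(h(|t|+h)^j)$. Hence the residual of $U+U'$ vanishes to higher order. We start from $U=\rho_0$, repeat this finitely many times, and set $\bar u_n=U(nh,h)$. As $N=O(\log(1/\kappa))$, we can achieve
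\begin{equation}\label{eq:resid}
\Lambda_+^N\max_{n\le N}\|r_n\|_\infty\to0 .
\end{equation}
Both $\bar u_n$ and $u_{t_n}$ tend to $\rho_0$ in $C^\infty$, uniformly in $n\le N$.

\emph{Step 2: linear growth.} Let $\ell_n:=\sum_{k\le n}\cA^{n-k}\zeta_k$. Let $\Pi$ be the projection onto the frequencies with $A_\beta\ge\Lambda^{1-\epsilon}$. Their number is $D\asymp\kappa^{-d}$. The functions $v_i=\Pi(\delta_{x_0^{(i)}}-\rho_0)$ are independent and centered. They satisfy $\|v_i\|_2=\sqrt D+O(1)$, and $\E\langle v_i,v_j\rangle^2\le CD$ for $i\ne j$. The off-diagonal part of $\|\Pi\zeta_0\|_2^2=J^{-2}\sum_{i,j}\langle v_i,v_j\rangle$ thus has second moment $O(D/J^2)$. Therefore $\|\Pi\zeta_0\|_2^2\ge D/(2J)\ge c\sigma^2$ with probability tending to one. Next,
\[
\langle\Pi\zeta_0,\cA^{-N}\Pi\ell_N\rangle=\|\Pi\zeta_0\|_2^2+\sum_{k=1}^N\langle\cA^{-k}\Pi\zeta_0,\zeta_k\rangle .
\]
Given the initial swarm, the last sum is centered, and by \eqref{eq:var} its variance is at most $C\|\Pi\zeta_0\|_2^2/J$. Since $D\to\infty$, it is negligible in probability against the first term. With probability tending to one we thus have
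\[
C\|\ell_N\|\ge\|\Pi\ell_N\|_2\ge c\Lambda^{(1-\epsilon)N}\sigma\to\infty .
\]
By \eqref{eq:freedman} for a single time and a union bound over a grid, we may also assume that $\max_{k\le N}\|\zeta_k\|\le\bar\sigma:=\sigma\log(1/\kappa)$. Note that $\Lambda^{(1-3\epsilon)N}\bar\sigma\to0$.

\emph{Step 3: nonlinear growth.} Let $\delta>0$ be small; the constants below do not depend on it. Let $n\le N$ be the first index with $\|\ell_n\|\ge\delta$. Then $\|\ell_n\|\le C\delta$ for small $\kappa$. For $k\le n$ we have
\[
\chi\ell_k=\cA^{k-n}\chi\ell_n-\sum_{j=k+1}^n\cA^{k-j}\chi\zeta_j,\qquad
\|(1-\chi)\ell_k\|+\bar\sigma\le C\Lambda^{(1-3\epsilon)k}\bar\sigma=o(1)\Lambda_-^{k-n}.
\]
By \eqref{eq:growth} this gives $\|\ell_k\|\le C_2\delta\Lambda_-^{k-n}$ with some constant $C_2$.

We claim that $\|e_k\|\le2C_2\delta\Lambda_-^{k-n}$ for all $k\le n$. Suppose that this holds for the indices below $k$, and that $2C_2\delta\le\delta_0$. Then $k\le n_*$, and \eqref{eq:error} yields
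\[
\|e_k-\ell_k\|\le C\sum_{j<k}\Lambda_+^{k-j}\Big(\kappa\delta\Lambda_-^{j-n}+\delta^2\Lambda_-^{2(j-n)}+\|r_j\|_\infty\Big)\le\big(C\delta^2+o(1)\big)\Lambda_-^{k-n}.
\]
For the three terms we used, in order, the choice of $\epsilon$, the inequality $\Lambda_-^2>\Lambda_+$, and \eqref{eq:resid}. If $\delta$ is small and fixed, the claim follows by induction for all small $\kappa$.

Taking $k=n$, we find $\|\chi e_n\|\ge\delta-C\delta^2-o(1)\ge\delta/2$. The multiplier $\chi K^{-1}$ is bounded, so $\|Ke_n\|_\infty\ge c\delta$. Since $\|K\bar u_n-u_{t_n}\|_\infty\to0$, the theorem follows.
\end{proof}

\section{Conclusion and outlook}

Polarized CBS is a consistent gradient-free sampler for multimodal targets. Its mean-field iteration has a global Lyapunov function, up to an error that vanishes with the kernel width, when $\beta$ is large. On the torus, the density of a polynomially large swarm follows the Langevin dynamics if $\beta>\beta_c(\tau)$ and fails to do so if $\beta<\beta_c(\tau)$. Any $\beta\ge0.63$ lies above the threshold for all time steps $\tau\le1$.

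Several questions remain open. Our estimates are not uniform as $\tau\to0$, so they do not cover the time-continuous equation. On $\R^d$ the passage to finitely many particles is only qualitative. We do not know whether $\beta$ has to grow with $d$ there, or whether the stationary state is unique. On the torus we have not treated $\beta=\beta_c(\tau)$, and Theorem~\ref{thm:unstable} leaves open whether the density errors average out against fixed test functions. Finally, Theorem~\ref{thm:stable} needs more than $\kappa^{-d}$ particles, and it would be valuable to find a localization which avoids this cost in high dimensions.

\begin{thebibliography}{99}
\bibitem{ABPR} A.~Agazzi, G.~Bruno, F.~Pasqualotto, P.~Rigollet. Quantitative diffusive limits for singular nonlocal transport. arXiv:2609.11837, 2026.
\bibitem{BGL} D.~Bakry, I.~Gentil, M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
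\bibitem{BCESZ} K.~Balasubramanian, S.~Chewi, M.~A.~Erdogdu, A.~Salim, M.~Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. \emph{COLT}, 2022.
\bibitem{BBPNS} A.~Bouillon, A.~Bodard, P.~Patrinos, D.~Nuyens, G.~Samaey. A localized consensus-based sampling algorithm. arXiv:2505.24861, version of June 2026.
\bibitem{BRW} L.~Bungert, T.~Roith, P.~Wacker. Polarized consensus-based dynamics for optimization and sampling. \emph{Math. Program.} 211 (2025), 125--155. arXiv:2211.05238.
\bibitem{CHSV} J.~A.~Carrillo, F.~Hoffmann, A.~M.~Stuart, U.~Vaes. Consensus-based sampling. \emph{Stud. Appl. Math.} 148 (2022), 1069--1140.
\bibitem{CELSZ} S.~Chewi, M.~A.~Erdogdu, M.~Li, R.~Shen, M.~Zhang. Analysis of Langevin Monte Carlo from Poincar\'e to log-Sobolev. \emph{COLT}, 2022.
\bibitem{D} A.~S.~Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. \emph{J. R. Stat. Soc. B} 79 (2017), 651--676.
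\bibitem{DV} A.~Della Noce, U.~Vaes. Analysis of a zeroth-order multiscale sampler: strong convergence, convergence of ergodic averages and weak convergence. arXiv:2610.17037, 2026.
\bibitem{F} H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Springer, 1985, 156--163.
\bibitem{Fr} D.~A.~Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3 (1975), 100--118.
\bibitem{GHV} N.~J.~Gerber, F.~Hoffmann, U.~Vaes. Mean-field limits for consensus-based optimization and sampling. \emph{ESAIM: COCV} 31 (2025), 74.
\bibitem{G} E.~Grenier. On the nonlinear instability of Euler and Prandtl equations. \emph{Comm. Pure Appl. Math.} 53 (2000), 1067--1091.
\bibitem{GS} Y.~Guo, W.~A.~Strauss. Instability of periodic BGK equilibria. \emph{Comm. Pure Appl. Math.} 48 (1995), 861--894.
\bibitem{L} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49 (2013), 885--899.
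\bibitem{O} K.~Oelschl\"ager. A law of large numbers for moderately interacting diffusion processes. \emph{Z. Wahrsch. Verw. Gebiete} 69 (1985), 279--322.
\bibitem{PSV} G.~A.~Pavliotis, A.~M.~Stuart, U.~Vaes. Derivative-free Bayesian inversion using multiscale dynamics. \emph{SIAM J. Appl. Dyn. Syst.} 21 (2022), 284--326.
\bibitem{PTTM} R.~Pinnau, C.~Totzeck, O.~Tse, S.~Martin. A consensus-based model for global optimization and its mean-field limit. \emph{Math. Models Methods Appl. Sci.} 27 (2017), 183--204.
\bibitem{RW} S.~Reich, S.~Weissmann. Fokker--Planck particle systems for Bayesian inference: computational approaches. \emph{SIAM/ASA J. Uncertain. Quantif.} 9 (2021), 446--482.
\bibitem{SWZ} B.~Sprungk, S.~Weissmann, J.~Zech. Metropolis-adjusted interacting particle sampling. Preprint, 2023.
\bibitem{VW} S.~Vempala, A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. \emph{NeurIPS}, 2019.
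\bibitem{YW} H.~Yang, J.-L.~Wu. Polarized ensemble Kalman inversion: a derivative-free method for multimodal inverse problems with non-asymptotic analysis. arXiv:2610.31907, 2026.
\end{thebibliography}
\end{document}
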